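# Double Descent at Every Local Maximum of the Constrained Joint Likelihood in Exploratory Item Response Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained joint maximum likelihood is a scalable way to fit exploratory item response models. Its error bounds concern the global maximizer, whereas in practice the likelihood is maximized locally and the number of latent traits is unknown. We determine the error of every local maximizer as a function of the fitted dimension $r$. Let $L$ be the average number of responses per respondent. Suppose that respondents greatly outnumber items, the norm constraint is generous, and $r$ exceeds a constant. Then the mean squared error of the fitted logits has exact order $\min\{r/L,\,1/r\}$ for all $r\le L/\log^2L$. It rises until $r$ is about $\sqrt L$ and then falls. For all larger $r$ it is within a factor $\log^2L$ of the minimax rate $1/L$, and with complete data it attains that rate. In particular, the max-norm constrained estimator adapts to low rank without a rank constraint or a penalty. We also show that no fitted dimension depending only on the number of traits rules out inconsistent local maximizers, and that a tight constraint can prevent the return to the minimax rate.

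KEY WORDS: Item response theory, joint maximum likelihood, local maxima, overfactoring, double descent, max norm, matrix completion

## 1 Introduction

Exploratory item factor analysis uses multidimensional item response models to find the latent traits behind a large pool of items. Chen, Li and Zhang (2017) proposed a constrained joint maximum likelihood estimator (CJMLE) for this purpose. It treats the parameters of $N$ respondents and $J$ items as fixed effects and restricts each parameter vector to a Euclidean ball. With $n$ observed responses, they bounded the mean squared error of the fitted logits by a multiple of $\sqrt{(N+J)/n}$.

That bound is for the global maximizer with the true number $K$ of traits. Their data analysis meets neither condition. It uses alternating minimization, which is a local method, and it compares dimensions between 1 and 25. The data contain about 24,000 respondents, each answering on average 86 of 696 items. This raises the question of how accurate a local maximizer is at an arbitrary fitted dimension $r$, especially when respondents far outnumber items.

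Later work addresses parts of this question. For the global maximizer, Chen, Li and Zhang (2020) and Chen and Li (2022) obtained the minimax rate $(N+J)/n$, and the latter paper gives the bound $r(N+J)/n$ under overfactoring. Cui and Xu (2026) and Huang and Gu (2026) analyze algorithms that start near the truth. Landscape results at the true rank require nearly constant curvature, which for the logistic link means small logits (Bi and Lavaei, 2021). Extra dimensions are known to help for unconstrained strongly convex losses (Zhang, 2025) and for the penalized problem of McRae and Zhang (2026). These results do not cover active row constraints.

An alternative approach drops the dimension constraint. The CJMLE then becomes the max-norm constrained estimator of Cai and Zhou (2013), whose known rate is again $\sqrt{(N+J)/n}$. To our knowledge, faster rates for convex estimators under nonvanishing noise have relied on a tuned nuclear norm (e.g., Klopp et al., 2015; Fang et al., 2018).

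In this paper, we give matching upper and lower bounds that hold for all local maximizers simultaneously. The error first grows linearly in $r$. It peaks at the rate of Chen, Li and Zhang (2017), and then decreases as $1/r$ until it is nearly minimax again. The curve is an instance of double descent (Belkin et al., 2019). However, its peak is at $r\asymp\sqrt{n/N}$, long before the number of parameters reaches the number of responses.

Several of our tools are borrowed. Averaging the second-order condition over random tangent directions is due to Mei et al. (2017). We use the decomposability of the nuclear norm as in Negahban and Wainwright (2012). Comparing a constrained estimator with a point that fits the noise is in the spirit of Chatterjee (2014). Lemma 1 is a version of the bounds of Foygel and Srebro (2011), proved by the sampling argument of Schapire et al. (1998). The new steps control the constraint multipliers and evaluate, to second order, the likelihood that surplus dimensions can gain from noise.

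Section 2 describes the estimator and its local solutions. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2 Method

### 2.1 Model

Write $\psi(x)=\log(1+e^x)$ and $f=\psi'$. The responses $Y_{ij}\in\{0,1\}$ are independent, with

$$P(Y_{ij}=1)=f(m^*_{ij}),\qquad M^*=(m^*_{ij})=\Theta^*A^{*\top}. \tag{1}$$

The rows $\theta_i^*$ of $\Theta^*$ and $a_j^*$ of $A^*$ belong to $\mathbb R^K$. Let $\omega_{ij}=1$ if $Y_{ij}$ is observed and $\omega_{ij}=0$ otherwise. Let $n$ be the expected number of observed responses, and put

$$p=\frac n{NJ},\qquad L=\frac nN,\qquad d_i=\sum_j\omega_{ij},\qquad d_j'=\sum_i\omega_{ij}.$$

### 2.2 Constrained Joint Maximum Likelihood with $r$ Dimensions

The normalized negative log-likelihood is

$$\ell(M)=\frac1n\sum_{i,j}\omega_{ij}\{\psi(m_{ij})-Y_{ij}m_{ij}\}.$$

For any $r\ge K$, we consider the program

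$$\min_{\Theta\in\mathbb R^{N\times r},\ A\in\mathbb R^{J\times r}}\ell(\Theta A^\top)\quad\text{s.t.}\quad\|\theta_i\|^2\le C,\quad\|a_j\|^2\le C\quad\text{for all }i,j. \tag{2}$$

Let $\mathcal M$ be the set of matrices $\Theta A^\top$ that are feasible for some $r$. This is the max-norm ball of radius $C$. We measure accuracy by the scaled Frobenius loss

$$\mathcal R(M)=\frac1{NJ}\|M-M^*\|_F^2 .$$

### 2.3 Local Solutions

For a feasible pair $(\Theta,A)$, put $M=\Theta A^\top$ and $G_{ij}=\omega_{ij}\{f(m_{ij})-Y_{ij}\}$. The pair is *stationary* if

$$GA+\Lambda\Theta=0,\qquad G^\top\Theta+\Lambda'A=0, \tag{3}$$

where $\Lambda=\mathrm{diag}(\lambda_i)$ and $\Lambda'=\mathrm{diag}(\lambda_j')$ are nonnegative and vanish at inactive constraints. A stationary pair is a *local solution* if

$$\sum_{i,j}\omega_{ij}\psi''(m_{ij})(u_i^\top a_j+\theta_i^\top v_j)^2+2\sum_{i,j}G_{ij}u_i^\top v_j+\sum_i\lambda_i\|u_i\|^2+\sum_j\lambda_j'\|v_j\|^2\ge0 \tag{4}$$

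whenever $u_i\perp\theta_i$ and $v_j\perp a_j$ for all $i,j$.

The gradients of the active constraints are linearly independent, so (3) and (4) are necessary for local optimality. Hence every local maximizer of the constrained likelihood is a local solution.

### 2.4 A Check on the Algorithm

For a stationary pair, define

$$S=\begin{pmatrix}\Lambda&G\\G^\top&\Lambda'\end{pmatrix},\qquad D=\mathrm{diag}(d_1,\dots,d_N,d_1',\dots,d_J'),\qquad\tau=\min\{t\ge0:S+tD\succeq0\}.$$

We have $\tau\le1$ because $|G_{ij}|\le\omega_{ij}$.

**Proposition 1.** *For any data set and any $r\ge3$, every local solution satisfies $\tau\le(3+C/2)/(r-2)$.*

The value of $\tau$ is found by one sparse eigenvalue computation. Our upper bounds are stated in terms of $\tau$, so they can be applied to whichever stationary pair alternating minimization returns. If $\tau$ exceeds the bound in Proposition 1, its proof supplies a direction of negative curvature along which the fit can be improved.

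## 3 Theory

We use the following assumptions.

**A1.** $\|\theta_i^*\|^2\le C_0$ and $\|a_j^*\|^2\le C_0$ for all $i,j$, and $C\ge C_0$.

**A2.** The $\omega_{ij}$ are i.i.d. Bernoulli($p$) and independent of the responses. Moreover, $N\ge J$ and $n\ge\max\{2N,\,J\log N\}$.

**A3.** The $K$th singular value of $M^*$ is at least $C_3\sqrt{NJ}$.

For $N\ge J$, these are the assumptions of Chen, Li and Zhang (2017), except that $L$ need not grow with $\log N$. Throughout, $c$ denotes a positive constant that depends only on $(C_0,C_3,C)$ and may change between occurrences. Note that A1 and A3 imply $K\le C_0/C_3$.

**Theorem 1.** *Suppose that A1 and A2 are satisfied. There is a constant $C_*$, depending only on $(C_0,C_3)$, such that the following statements hold with probability at least $1-c/N$, simultaneously for all $r\ge K$ and all stationary pairs.*

*(a) $\mathcal R(M)\le c(\tau+L^{-1/2})$.*

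*(b) If A3 holds, $C\ge C_*$ and $\tau\le1/c$, then $\mathcal R(M)\le c\,r/L$.*

*(c) If A3 holds and $C\ge C_*$, then*

$$\mathcal R(M)\le c\Big(\tau+\frac{\log^2L}L+\sqrt{\frac Jn}\,\log N\Big). \tag{5}$$

*When no response is missing, $\log^2L$ can be replaced by 1.*

The next theorem shows that no local solution does better.

**Theorem 2.** *Suppose that A1–A3 are satisfied and $C\ge C_*$. There are constants $r_0$ and $L_0$, depending only on $(C_0,C_3,C)$, with the following property. If $L\ge L_0$, then with probability at least $1-c/N$, every local solution of every dimension $r\ge r_0$ satisfies*

$$\mathcal R(M)\ge\frac1c\Big(\min\Big\{\frac rL,\frac1r\Big\}+\frac1J\Big).$$

Enlarge $r_0$ so that Proposition 1 gives $\tau\le1/c$ in Theorem 1(b). The two theorems then yield our main result.

**Corollary 1.** *Under the assumptions of Theorem 2, suppose that $L\ge L_0$ and $N\ge LJ\log^2N$. With probability at least $1-c/N$, every local solution of every dimension $r\ge r_0$ satisfies*

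$$\mathcal R(M)\ \begin{cases}\asymp r/L,& r\le\sqrt L,\\[2pt] \asymp1/r,&\sqrt L\le r\le L/\log^2L,\\[2pt] \le c\log^2L/L,& r\ge L/\log^2L.\end{cases}$$

*When no response is missing, $\mathcal R(M)\asymp\min\{r/J,1/r\}+1/J$ for all $r\ge r_0$.*

We make four remarks.

First, $1/L$ is the minimax rate (Chen, Li and Zhang, 2020; Chen and Li, 2022). Thus, at any fixed $r\ge r_0$, every local maximizer is rate optimal, however it was initialized. This conclusion does not need the condition on $N$ in Corollary 1.

Second, parts (a) and (b) of Theorem 1 give $\mathcal R(M)\le cL^{-1/2}$ for all local solutions with $r\ge r_0$. Theorem 2 shows that this order is attained at $r\asymp\sqrt L$. The rate of Chen, Li and Zhang (2017) is therefore exactly the worst case over such $r$. By (5), a second descent occurs as soon as $L\to\infty$ and $N/(J\log^2N)\to\infty$.

Third, the curve has a simple interpretation. An unconstrained surplus dimension fits noise with a normalized singular value of order $L^{-1/2}$. The constraint limits the sum of these singular values to a constant, so this budget is exhausted at $r\asymp\sqrt L$. Further dimensions divide the same budget into pieces of order $1/r$, whose squares sum to order $1/r$. The surplus dimensions then act as a penalty on the true ones, much as surplus predictors can in linear regression (Kobak et al., 2020).

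Fourth, the proof of (5) applies with $\tau=0$ to any minimizer of $\ell$ over $\mathcal M$. Under the conditions of Corollary 1, the rate of the max-norm estimator thus improves from $L^{-1/2}$ to $\log^2L/L$, and to $1/L$ with complete data.

We next consider the latent structure. Let $V^*$ be the column space of $A^*$. Let $\hat K$ be the number of singular values of $M$ above $L^{-1/5}\sqrt{NJ}$, and let $\hat V$ be the span of the corresponding right singular vectors.

**Corollary 2.** *Under the assumptions of Theorem 2, suppose that $L$ is sufficiently large. With probability at least $1-c/N$, every local solution with $r\ge r_0$ satisfies $\hat K=K$ and $\sin\angle(V^*,\hat V)\le2\sqrt{\mathcal R(M)}/C_3$.*

Finally, neither $r\ge r_0$ nor $C\ge C_*$ can be omitted. In particular, $r_0$ cannot be chosen as a function of $K$ alone.

**Proposition 2.** *Let $r\ge4$ be even, and let $N$ and $J$ be multiples of $r+1$. There are parameters with $K=3$, satisfying A1 and A3 with constants depending only on $r$, for which the following holds under A2. For every sufficiently large $C$ and then every sufficiently large $L$, with probability at least $1-c/N$, program (2) has a local minimizer with $\mathcal R(M)\ge1/c$.*

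**Proposition 3.** *Let $K=1$ and let $J$ be even. Take $\theta_i^*=\sqrt C$ for all $i$, $a_j^*=\sqrt C$ for $j\le J/2$, and $a_j^*=0$ otherwise. Suppose that A2 holds and $L$ is sufficiently large. With probability at least $1-c/N$, every local solution with $r\ge cL^{2/3}$ satisfies $\mathcal R(M)\ge L^{-2/3}/c$.*

Thus, under heavy overfactoring, the smallest $C$ compatible with the truth can give a polynomially worse rate than a larger $C$.

## 4 Discussion

We have determined how the error of the CJMLE depends on the fitted dimension, without assuming that the global maximizer is found. Beyond a constant number of dimensions, the choice of local maximizer affects the error by at most a constant or a logarithmic factor. The least accurate fits occur at intermediate dimensions.

The results have several limits. First, with missing responses, we do not know whether the factor $\log^2L$ is necessary. It enters only when passing from observed cells to all cells. Second, when $N\asymp J$, we establish the ascent and the height of the peak, but not a second descent. Third, $K$ is bounded, and the constants in our proofs are exponential in $C_0$ and $C$. They do not locate the peak for a particular data set. Finally, the theory describes where an algorithm can stop and gives no bound on its number of iterations.

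## 5 Appendix

We write $\|\cdot\|_2$ and $\|\cdot\|_*$ for the spectral and nuclear norms, and

$$\|F\|_{\rm all}^2=\frac1{NJ}\sum_{i,j}F_{ij}^2,\qquad\|F\|_{\rm obs}^2=\frac1n\sum_{i,j}\omega_{ij}F_{ij}^2 .$$

Put $\Delta=M-M^*$, $E_{ij}=\omega_{ij}\{Y_{ij}-f(m_{ij}^*)\}$, $\tilde\Omega=(\omega_{ij}-p)$ and $\mu=\psi''(C)$. The entries of any $M\in\mathcal M$ lie in $[-C,C]$. Hence

$$\frac\mu2\|\Delta\|_{\rm obs}^2\le\ell(M)-\ell(M^*)+\frac1n\langle E,\Delta\rangle\le\frac18\|\Delta\|_{\rm obs}^2. \tag{6}$$

We use the following result of Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13). Suppose that an $N\times J$ matrix has independent centered entries bounded by 1, and that its row and column sums of variances are at most $s^2$. Then its spectral norm exceeds $cs+t$ with probability at most $(N+J)e^{-t^2/c}$.

Since $pN\ge\log N$, this result and Chernoff's bound give, with probability at least $1-c/N$,

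$$\sum_{i,j}\omega_{ij}\le2n,\qquad\|E\|_2+\|\tilde\Omega\|_2\le c\sqrt{pN}. \tag{7}$$

We work on this event throughout. It implies that every matrix $F$ satisfies

$$\frac1n|\langle E,F\rangle|+\frac1n|\langle\tilde\Omega,F\rangle|\le\frac c{\sqrt L}\,\frac{\|F\|_*}{\sqrt{NJ}}. \tag{8}$$

None of the events used below depends on $r$ or on the fitted pair.

### 5.1 Proof of Theorem 1

**Lemma 1.** *With probability at least $1-c/N$, every feasible pair of every dimension $r\ge K$ satisfies*

$$\|\Delta\|_{\rm all}^2\le c\|\Delta\|_{\rm obs}^2+c\min\{r,\log^2L\}/L .$$

*Proof.* After division by $2C$, we have $\Delta_{ij}=u_i^\top v_j$ with $u_i,v_j$ in the unit ball of $\mathbb R^{2r}$. For a set $B$ of cells, let $\pi(B)=|B|/(NJ)$ and $\hat\pi(B)=n^{-1}\sum_B\omega_{ij}$. Chernoff's bound gives $P\{\hat\pi(B)<\pi(B)/2\}\le e^{-p|B|/8}$. Thus, for a fixed family of at most $e^h$ sets, with probability at least $1-e^{-h}$ every member satisfies

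$$\pi(B)\le2\hat\pi(B)+16h/n. \tag{9}$$

We apply (9) to two families at each scale $t=2^{-s}$, $1\le s\le\lceil\log_4L\rceil$.

For the first family, round all $u_i,v_j$ to a $t/8$-net of the unit ball with at most $(24/t)^{2r}$ points. This changes each entry by at most $t/4$. Let $B$ consist of the cells where the rounded entry exceeds $t/2$ in absolute value. Using $h=4Nr\log(24/t)$ in (9), we obtain

$$\pi(|\Delta_{ij}|>t)\le2\hat\pi(|\Delta_{ij}|>t/4)+cr\log(24/t)/L .$$

For the second family, add two coordinates to make all $u_i,v_j$ unit vectors without changing $u_i^\top v_j$. Take $q=\lceil128t^{-2}\log(2L)\rceil$ independent standard Gaussian vectors $g_l$, and set

$$\tilde\Delta_{ij}=\frac1q\sum_{l=1}^q\operatorname{sgn}(g_l^\top u_i)\operatorname{sgn}(g_l^\top v_j).$$

Its mean is $(2/\pi)\arcsin\Delta_{ij}$, whose absolute value lies between $0.63|\Delta_{ij}|$ and $|\Delta_{ij}|$. By Hoeffding's inequality, it is within $t/8$ of this mean with probability at least $1-1/L$. The set $B=\{|\tilde\Delta_{ij}|>t/2\}$ belongs to a fixed family of at most $2^{q(N+J)}$ sets. Apply (9) with $h=2Nq$ and average over the $g_l$. This gives

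$$\pi(|\Delta_{ij}|>t)\le2\hat\pi(|\Delta_{ij}|>t/4)+ct^{-2}\log L/L .$$

The failure probabilities, summed over $t$ and $r$, are at most $ce^{-N}$. For $|x|\le1$ we have

$$x^2\le\frac1L+4\sum_tt^21\{|x|>t\},\qquad\sum_tt^21\{|x|>t/4\}\le22x^2 .$$

Multiplying either bound above by $t^2$ and summing over $t$ proves the lemma. ∎

**Lemma 2.** *At a stationary pair, $\lambda_i\le d_i$, $\lambda_j'\le d_j'$, and*

$$H:=\Theta^\top\Lambda\Theta=A^\top\Lambda'A,\qquad\bar\lambda:=\frac1n\sum_i\lambda_i=\frac1n\sum_j\lambda_j',\qquad\frac1n\langle G,M\rangle=-C\bar\lambda .$$

*Moreover, $\ell(M)\le\ell(M')+2C\tau$ for every $M'\in\mathcal M$.*

*Proof.* If $\lambda_i>0$, then $C\lambda_i=-\sum_jG_{ij}m_{ij}\le Cd_i$. The same argument applies to items. By (3), $\Theta^\top\Lambda\Theta$ and $A^\top\Lambda'A$ both equal $-\Theta^\top GA$. Taking traces gives the other two identities.

The definition of $\tau$ implies that, for all vectors $z_i,w_j$ of a common dimension,

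$$-2\sum_{i,j}G_{ij}z_i^\top w_j\le\sum_i(\lambda_i+\tau d_i)\|z_i\|^2+\sum_j(\lambda_j'+\tau d_j')\|w_j\|^2. \tag{10}$$

For a feasible factorization of $M'$, this gives $-n^{-1}\langle G,M'\rangle\le C\bar\lambda+2C\tau$. Convexity then yields $\ell(M)-\ell(M')\le n^{-1}\langle G,M-M'\rangle\le2C\tau$. ∎

*Proof of part (a).* Take $M'=M^*$ in Lemma 2. Since $\|\Delta\|_*\le2C\sqrt{NJ}$, (6) and (8) give $\|\Delta\|_{\rm obs}^2\le c(\tau+L^{-1/2})$. Now apply Lemma 1. ∎

The next lemma replaces the additive term $\tau$ by a term proportional to the error.

**Lemma 3.** *Suppose that A3 holds and $C\ge C_*$, and let $k=\min\{r,J\}$. Every stationary pair satisfies*

$$\mu\|\Delta\|_{\rm obs}^2+\frac C2\bar\lambda\le c\sqrt{k/L}\,\|\Delta\|_{\rm all}+c\tau\|\Delta\|_{\rm all}^2+\frac cL. \tag{11}$$

*Proof.* In this proof, $c_0$ denotes constants that depend only on $(C_0,C_3)$. By A1 and A3, the eigenvalues of $\Sigma=\Theta^{*\top}\Theta^*/N$ and $\Sigma'=A^{*\top}A^*/J$ are at least $C_3^2/C_0$. Define

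$$B_1=A^\top A^*\Sigma'^{-1}/J,\qquad B_2=\Theta^\top\Theta^*\Sigma^{-1}/N,\qquad\bar\Theta=\Theta B_1,\qquad\bar A=AB_2 .$$

Put $Z=\Theta^*-\bar\Theta=-\Delta A^*\Sigma'^{-1}/J$ and $W=A^*-\bar A=-\Delta^\top\Theta^*\Sigma^{-1}/N$. All rows of $\bar\Theta,\bar A,Z,W$ have norm at most $c$, and

$$\|Z\|_F^2/N+\|W\|_F^2/J\le c\|\Delta\|_{\rm all}^2. \tag{12}$$

*Step 1: regular respondents and items.* Let

$$\xi_i=\frac1L\Big(\sum_j\tilde\Omega_{ij},\ \sum_jE_{ij}m_{ij},\ \sum_j\tilde\Omega_{ij}m_{ij}a_j^*\Big),$$

and call respondent $i$ regular if $\|\xi_i\|\le1$. By (7),

$$\sum_i\Big(\sum_jE_{ij}m_{ij}\Big)^2\le C\|EA\|_F^2\le cLN .$$

The other components are bounded in the same way, using $\tilde\Omega$ and the matrices with rows $1$ and $a_j\otimes a_j^*$. Hence $\sum_i\|\xi_i\|^2\le cN/L$. An irregular respondent has $d_i\le2L\|\xi_i\|^2$.

Define regular items symmetrically, with $pN$ in place of $L$. The corresponding sum of squares is at most $cJ/L$. We conclude that

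$$\sum_{i\text{ irregular}}d_i+\sum_{j\text{ irregular}}d_j'\le\frac{cn}L, \tag{13}$$

while $d_i\le2L$ and $d_j'\le2pN$ at regular indices.

For every real $x$ we have $\{f(m^*_{ij})-f(x)\}x\le1-f(-C_0)|x|$. Thus, for a regular respondent, (3) gives

$$0\le\lambda_i\|\theta_i\|^2=-\sum_jG_{ij}m_{ij}\le3L-f(-C_0)\sum_j\omega_{ij}|m_{ij}| .$$

The vector $\Sigma'\bar\theta_i=J^{-1}\sum_jm_{ij}a_j^*$ is within distance 1 of $L^{-1}\sum_j\omega_{ij}m_{ij}a_j^*$. Therefore $\|\bar\theta_i\|\le c_0$. Similarly, $\|\bar a_j\|\le c_0$ for regular items. By (13) and Lemma 2,

$$Q:=\frac1n\sum_i\lambda_i(\|\theta_i^*\|^2+\|\bar\theta_i\|^2)+\frac1n\sum_j\lambda_j'(\|a_j^*\|^2+\|\bar a_j\|^2)\le c_0\bar\lambda+\frac cL. \tag{14}$$

The coefficient of $\bar\lambda$ in (14) does not depend on $C$.

*Step 2: comparison with the truth.* Write

$$M^*=ZW^\top+\Theta^*\bar A^\top+\bar\Theta A^{*\top}-\bar\Theta\bar A^\top .$$

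By (3), the inner products of $G$ with the last three terms are, up to sign,

$$\operatorname{tr}(\Theta^{*\top}\Lambda\Theta B_2),\qquad\operatorname{tr}(A^{*\top}\Lambda'AB_1),\qquad\operatorname{tr}(B_1^\top HB_2).$$

The two expressions for $H$ give

$$\operatorname{tr}(B_1^\top HB_1)=\sum_i\lambda_i\|\bar\theta_i\|^2,\qquad\operatorname{tr}(B_2^\top HB_2)=\sum_j\lambda_j'\|\bar a_j\|^2 .$$

By the Cauchy–Schwarz inequality, the absolute values of the three inner products therefore sum to at most $nQ$. For the remaining term, (10), (12) and (13) give

$$-\frac1n\langle G,ZW^\top\rangle\le Q+c\tau\|\Delta\|_{\rm all}^2+\frac cL .$$

It follows that

$$\frac1n\langle G,\Delta\rangle\le-C\bar\lambda+2Q+c\tau\|\Delta\|_{\rm all}^2+\frac cL .$$

Take $C_*\ge4c_0$, with $c_0$ from (14). Then $2Q\le C\bar\lambda/2+c/L$. Finally,

$$\frac1n\langle G,\Delta\rangle\ge\mu\|\Delta\|_{\rm obs}^2-\frac1n\langle E,\Delta\rangle .$$

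Since $\Delta$ has rank at most $2k$, (8) completes the proof. ∎

*Proof of part (b).* Lemmas 1 and 3 give

$$\|\Delta\|_{\rm all}^2\le c\sqrt{r/L}\,\|\Delta\|_{\rm all}+c\tau\|\Delta\|_{\rm all}^2+cr/L .$$

The claim follows when $c\tau\le1/2$. ∎

For part (c), we compare $M$ with a matrix that spends all unused norm on fitting noise. This requires suitable weights and a matching factorization of $M^*$. Put $I_{ij}=\psi''(m_{ij}^*)$ and $I_0=\psi''(C_0)$, so that $\mathbb EE_{ij}^2=pI_{ij}$ and $I_0\le I_{ij}\le1/4$. For $\beta\in[\sqrt{I_0/2},1]^N$, define

$$\beta_j'=\frac1N\sum_i\frac{I_{ij}}{\beta_i}\in[I_0,I_0^{-1/2}],\qquad D_\beta=\mathrm{diag}(\beta_i),\qquad D_{\beta'}=\mathrm{diag}(\beta_j'),$$

$$\|F\|_\beta=\frac{\|D_\beta^{1/2}FD_{\beta'}^{1/2}\|_*}{\sqrt{NJ}}=\min_{F=UV^\top}\frac12\Big(\frac1N\sum_i\beta_i\|u_i\|^2+\frac1J\sum_j\beta_j'\|v_j\|^2\Big). \tag{15}$$

**Lemma 4.** *Suppose that A3 holds and $C\ge C_*$. There are a nonrandom $\beta$ and a factorization $M^*=\Theta^\circ A^{\circ\top}$ attaining (15), such that $\alpha_i^2=C-\|\theta_i^\circ\|^2$ and $\alpha_j'^2=C-\|a_j^\circ\|^2$ lie in $[C/2,C]$ and*

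$$\beta_i^2\alpha_i^2=\frac1J\sum_jI_{ij}\alpha_j'^2\qquad\text{for all }i. \tag{16}$$

*Proof.* Given $\beta$, let $\tilde M=D_\beta^{1/2}M^*D_{\beta'}^{1/2}/\sqrt{NJ}$. Assigning the square root of each singular value of $\tilde M$ to each factor gives a minimizer in (15). It satisfies

$$\|\theta_i^\circ\|^2=\frac N{\beta_i}\big[(\tilde M\tilde M^\top)^{1/2}\big]_{ii}\le\frac{N(\tilde M\tilde M^\top)_{ii}}{\beta_i\,\sigma_K(\tilde M)}\le\frac{C_0^2\max_j\beta_j'}{C_3(\min_i\beta_i\min_j\beta_j')^{1/2}} .$$

A symmetric formula holds for $\|a_j^\circ\|^2$. These squared norms are continuous in $\beta$ and bounded in terms of $(C_0,C_3)$. Take $C_*$ to be at least twice this bound.

The map with coordinates $(J^{-1}\sum_jI_{ij}\alpha_j'^2)^{1/2}/\alpha_i$ is then a continuous map of $[\sqrt{I_0/2},1]^N$ into itself. Brouwer's theorem gives a fixed point, which is (16). ∎

*Proof of part (c).* Take the quantities in Lemma 4. By (16),

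$$\Phi:=\frac1N\sum_i\beta_i\alpha_i^2=\frac1J\sum_j\beta_j'\alpha_j'^2\le C .$$

Hence (15) gives $\|M\|_\beta-\|M^*\|_\beta\le\Phi$ for every $M\in\mathcal M$.

*Step 1: an upper bound on the gain from noise.* Let $\tilde E=D_\beta^{-1/2}ED_{\beta'}^{-1/2}/\sqrt{pN}$. The definition of $\beta'$ ensures that $\mathbb E\,\tilde E^\top\tilde E$ is the identity.

With probability at least $1-c/N$, all $d_i\le8L\log N$. Set any row of $\tilde E$ that violates this bound to zero. The rows remain independent, their squared norms are at most $cJ\log N/N$, and the expected sum of their outer products is at most the identity. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) then gives, with probability at least $1-c/N$,

$$\|\tilde E\|_2\le1+\eta,\qquad\eta=c\sqrt{J/N}\,\log N .$$

Write $\Delta=\Delta_1+\Delta_2$. Here the weighted version of $\Delta_2$ is obtained from that of $\Delta$ by projecting off the column and row spaces of $\tilde M$. Then $\Delta_1$ has rank at most $2K$, so $\|\Delta_1\|_\beta\le c\|\Delta\|_{\rm all}$. Also $\|M^*+\Delta_2\|_\beta=\|M^*\|_\beta+\|\Delta_2\|_\beta$. Consequently,

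$$\|\Delta\|_\beta\le\|M\|_\beta-\|M^*\|_\beta+2\|\Delta_1\|_\beta\le\Phi+c\|\Delta\|_{\rm all}.$$

Since $\|\Delta\|_{\rm all}\le2C$, we obtain

$$\frac1n\langle E,\Delta\rangle\le\frac{1+\eta}{\sqrt L}\|\Delta\|_\beta\le\frac{\Phi+c\|\Delta\|_{\rm all}+c\eta}{\sqrt L}. \tag{17}$$

*Step 2: a feasible matrix that nearly attains this gain.* Put $s_i^2=\sum_j\alpha_j'^2E_{ij}^2$. Append to $\theta_i^\circ$ the vector $\alpha_i(\alpha_j'E_{ij})_{j\le J}/s_i$, or the zero vector if $s_i=0$. Append to $a_j^\circ$ the $j$th coordinate vector of $\mathbb R^J$ multiplied by $\alpha_j'$. The resulting matrix $M^\circ=M^*+F$ belongs to $\mathcal M$, and

$$\langle E,F\rangle=\sum_i\alpha_is_i,\qquad\|F\|_{\rm obs}^2\le C^2/L .$$

By (16), $s_i^2$ has mean $t_i^2$, where $t_i=\sqrt L\beta_i\alpha_i$. Its variance is at most $C^2L$. Thus

$$\mathbb E(s_i-t_i)^2\le\operatorname{Var}(s_i^2)/t_i^2\le c .$$

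The $s_i$ are independent, so Chebyshev's inequality gives $\sum_i|s_i-t_i|\le cN$ with probability at least $1-1/N$. By (6),

$$\ell(M^\circ)-\ell(M^*)\le-\frac\Phi{\sqrt L}+\frac cL. \tag{18}$$

*Step 3: cancellation.* Apply Lemma 2 with $M'=M^\circ$, and combine (6), (17) and (18). The terms $\Phi/\sqrt L$ cancel, leaving

$$\|\Delta\|_{\rm obs}^2\le c\Big(\tau+\frac1L+\sqrt{\frac Jn}\log N+\frac{\|\Delta\|_{\rm all}}{\sqrt L}\Big).$$

Lemma 1 now yields (5). With complete data, $\|\Delta\|_{\rm obs}=\|\Delta\|_{\rm all}$, and Lemma 1 is not needed. ∎

### 5.2 Proof of Theorem 2

**Lemma 5.** *Consider a local solution, and let $T,T'\in\mathbb R^{r\times s}$ be such that $T^\top T'$ is the identity. There are numbers $\gamma_{ij}=(e_i^\top e_j')^2$, with $e_i,e_j'$ unit vectors, such that all vectors $z_i,w_j$ of a common dimension satisfy*

$$\begin{aligned}0\le{}&\|T\|_F^2\sum_i\lambda_i\|z_i\|^2+\|T'\|_F^2\sum_j\lambda_j'\|w_j\|^2+2\sum_{i,j}G_{ij}(s-2+\gamma_{ij})z_i^\top w_j\\&+\frac12\sum_{i,j}\omega_{ij}\big(\|z_i\|^2\|T^\top a_j\|^2+\|w_j\|^2\|T'^\top\theta_i\|^2\big).\end{aligned} \tag{19}$$

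*Proof.* Choose unit vectors $e_i,e_j'\in\mathbb R^s$ whose spans contain $T^\top\theta_i$ and $T'^\top a_j$, respectively. Let $P_i,P_j'$ project onto their orthogonal complements. For a matrix $\Gamma$ with independent standard normal entries, put

$$u_i=TP_i\Gamma z_i,\qquad v_j=T'P_j'\Gamma w_j .$$

Then $u_i\perp\theta_i$ and $v_j\perp a_j$. Moreover,

$$\mathbb E\,u_i^\top v_j=z_i^\top w_j\operatorname{tr}(P_iP_j')=(s-2+\gamma_{ij})z_i^\top w_j,$$

$$\mathbb E\|u_i\|^2\le\|T\|_F^2\|z_i\|^2,\qquad\mathbb E(u_i^\top a_j)^2\le\|z_i\|^2\|T^\top a_j\|^2 .$$

The analogous bounds hold for $v_j$. Take expectations in (4), using $\psi''\le1/4$ and $(x+y)^2\le2x^2+2y^2$. ∎

*Proof of the theorem.* Let $g$ be the maximum of $n^{-1}\sum_{i,j}G_{ij}z_i^\top w_j$ over vectors of norm at most 1 in any dimension. Taking the $w_j$ to be coordinate vectors shows that

$$g\ge\frac1n\sum_i\Big(\sum_jG_{ij}^2\Big)^{1/2}\ge\frac{f(-C)}n\sum_i\sqrt{d_i}.$$

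By (7), $\sum_i(d_i-L)^2\le cLN$. For large $L$, at least half of the respondents therefore have $d_i\ge L/2$. Hence $g\ge1/(c\sqrt L)$.

Put $b=\bar\lambda+1/L$ and define the full-column-rank matrices

$$P=\begin{pmatrix}\mathrm{diag}(d_i/n)^{1/2}\,\Theta\\\sqrt b\,\mathrm{Id}_r\end{pmatrix},\qquad P'=\begin{pmatrix}\mathrm{diag}(d_j'/n)^{1/2}A\\\sqrt b\,\mathrm{Id}_r\end{pmatrix}.$$

Apply (19) with $s=4$, choosing vectors of norm at most 1 such that $n^{-1}\sum G_{ij}z_i^\top w_j=-g$. The number $\gamma_{ij}z_i^\top w_j$ is the inner product of $z_i\otimes e_i\otimes e_i$ and $w_j\otimes e_j'\otimes e_j'$. Thus $n^{-1}\sum G_{ij}\gamma_{ij}z_i^\top w_j\le g$, and (19) implies

$$2g\le\|P'T\|_F^2+\|PT'\|_F^2 .$$

Let $PP'^\top=U\,\mathrm{diag}(\sigma_1,\dots,\sigma_r)V^\top$ be a singular value decomposition with $\sigma_1\ge\dots\ge\sigma_r$. There is an invertible matrix $R$ with

$$PR=U\,\mathrm{diag}(\sqrt{\sigma_l}),\qquad P'R^{-\top}=V\,\mathrm{diag}(\sqrt{\sigma_l}).$$

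Take $T'$ and $T$ to be the last four columns of $R$ and $R^{-\top}$, respectively. This gives $g\le4\sigma_{r-3}$.

Subtract the rank-$K$ matrix $\mathrm{diag}(d_i/n)^{1/2}M^*\mathrm{diag}(d_j'/n)^{1/2}$ from the upper left block of $PP'^\top$. The Eckart–Young theorem, (7) and (13) give

$$(r-3-K)\sigma_{r-3}^2\le\frac1{n^2}\sum_{i,j}d_id_j'\Delta_{ij}^2+4Cb+rb^2\le4\mathcal R(M)+cb+rb^2 .$$

For $r\ge2K+6$, it follows that

$$\frac rL\le c\{\mathcal R(M)+b+rb^2\}. \tag{20}$$

Let $k=\min\{r,J\}$, and suppose that $\mathcal R(M)=\epsilon\min\{r/L,1/k\}$ with $\epsilon\le1$. Since $J\ge L$, this implies $\mathcal R(M)\le\epsilon/\sqrt L$. Lemma 3 and $\tau\le1$ then give both

$$b\le c\Big(\frac{\sqrt\epsilon\,r}L+\frac1L\Big)\qquad\text{and}\qquad b\le c\Big(\sqrt{\frac\epsilon L}+\frac1L\Big).$$

Use the first bound for $b$ and the second for $b^2$ in (20). We obtain

$$1\le c(\sqrt\epsilon+1/r+1/L).$$

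For sufficiently large $r_0$ and $L_0$, this forces $\epsilon\ge1/c$. Finally, $\min\{r/L,1/k\}$ is at least each of $\min\{r/L,1/r\}$ and $1/J$. ∎

### 5.3 Proofs of the Corollaries and Propositions

*Proof of Corollary 1.* The condition on $N$ gives $\sqrt{J/n}\log N\le1/L$. Insert Proposition 1 into Theorem 1(b) and (c), and apply Theorem 2. ∎

*Proof of Corollary 2.* Theorem 1(a) and (b) give $\|\Delta\|_2\le cL^{-1/4}\sqrt{NJ}$. Weyl's inequality and A3 then give $\hat K=K$ for large $L$. The best rank-$K$ approximation $M_K$ of $M$ satisfies $\|M_K-M^*\|_2\le2\|\Delta\|_2$. If $\Pi$ projects onto $\hat V^\perp$, then

$$\sigma_K(M^*)\sin\angle(V^*,\hat V)\le\|M^*\Pi\|_2=\|(M^*-M_K)\Pi\|_2\le2\|\Delta\|_2 .$$

The bound follows from A3. ∎

*Proof of Proposition 1.* In (19), take $T=T'=\mathrm{Id}_r$ and scalars $z_i,w_j$. Let $x$ be the vector that stacks these scalars. Since $\lambda_i\le d_i$, $\lambda_j'\le d_j'$ and $|G_{ij}|\le\omega_{ij}$, we obtain

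$$0\le(r-2)\,x^\top Sx+(3+C/2)\,x^\top Dx .$$

This holds for every $x$, which proves the claim. If the right side is negative at a stationary pair, the random direction in Lemma 5 has negative expected curvature. ∎

*Proof of Proposition 2.* We first construct an example with $q=r+1$ types of respondents and of items, indexed by $s,t\in\mathbb Z_q$.

*Step 1: a singular matrix.* Let

$$M^\dagger_{st}=\kappa\cos\{2\pi(s-t)/q\},\qquad Q_{st}=1/\psi''(M^\dagger_{st})=2+2\cosh M^\dagger_{st}.$$

The matrix $Q$ is symmetric and circulant. Let $\rho$ be its row sum and $\rho'$ its off-diagonal row sum. Because $q$ is odd, we can fix $\kappa$ so large that $Q_{ss}>3\rho'$. Its smallest eigenvalue then satisfies $\rho_{\min}>2\rho'$.

For small $\delta>0$, let $M^*=M^\dagger+\delta\mathbf1\mathbf1^\top$. This matrix has rank 3 and satisfies A1 and A3 with $C_0=\kappa+\delta$ and $C_3=\delta$. Define $M^\sharp$ by

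$$f(M^\sharp_{st})=f(M^*_{st})-\nu,$$

where $\nu$ is chosen so that $M^\sharp\mathbf1=0$. The implicit function theorem gives such a $\nu=q\delta/\rho+O(\delta^2)$, and

$$M^\sharp=M^\dagger+\delta\mathbf1\mathbf1^\top-\nu Q+O(\delta^2).$$

The symmetric circulant matrix $M^\sharp$ has eigenvalue 0 at frequency 0, and eigenvalue $\kappa q/2+O(\delta)$ at frequencies $\pm1$. At every other frequency, its eigenvalue is $-\nu$ times that of $Q$, up to $O(\delta^2)$. Thus $M^\sharp$ has rank $r$ and differs from $M^*$. As $\delta\to0$, its pseudoinverse satisfies $-\nu(M^\sharp)^+\to B$ for some $B\succeq0$ with $\|B\|_2\le1/\rho_{\min}$.

*Step 2: strict local optimality.* Let $\ell_0(M)=\sum_{s,t}\{\psi(M_{st})-f(M^*_{st})M_{st}\}$. Its gradient at $M^\sharp$ is $-\nu\mathbf1\mathbf1^\top$. Suppose that $F$ is small and $M^\sharp+F$ is singular. Put $u=F^\top\mathbf1$ and $w=F\mathbf1$. Taking a Schur complement gives

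$$\mathbf1^\top F\mathbf1=u^\top(M^\sharp)^+w+O(\|F\|_F^3).$$

Therefore,

$$2\{\ell_0(M^\sharp+F)-\ell_0(M^\sharp)\}=\sum_{s,t}\psi''(M^\sharp_{st})F_{st}^2-2\nu\,u^\top(M^\sharp)^+w+O(\|F\|_F^3). \tag{21}$$

As $\delta\to0$, the quadratic form in (21) tends to $h+2u^\top Bw$, where $h=\sum F_{st}^2/Q_{st}$. With $y=(w-u)/2$, we have $u^\top Bw\ge-\|y\|^2/\rho_{\min}$. Moreover,

$$2\|y\|^2=\sum_{s,t}F_{st}(y_s-y_t)\le\sqrt h\,\Big\{\sum_{s,t}Q_{st}(y_s-y_t)^2\Big\}^{1/2}\le2\sqrt{h\rho'}\,\|y\| .$$

The limiting form is thus at least $(1-2\rho'/\rho_{\min})h$, so it is positive definite. Fix $\delta$ small enough that the form in (21) is also positive definite. Then $\ell_0$ grows quadratically near $M^\sharp$ among matrices of rank at most $r$.

*Step 3: passage to the sample.* Replicate the types equally to obtain $N\times J$ matrices, still denoted by $M^*$ and $M^\sharp$. Take $C$ large enough that both are feasible. Write $\bar\ell=\mathbb E\ell$.

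For a feasible $M$, let $\bar M$ be obtained by averaging within each pair of types. Then $\bar M$ has rank at most $r$. The gradient of $\bar\ell$ at $\bar M$ is constant on these blocks, so

$$\bar\ell(M)\ge\bar\ell(\bar M)+\frac\mu2\|M-\bar M\|_{\rm all}^2 .$$

Also, $M-\bar M$ is orthogonal to $\bar M-M^\sharp$. By Step 2, there is a fixed $\epsilon<\|M^\sharp-M^*\|_{\rm all}/2$ such that

$$\bar\ell(M)\ge\bar\ell(M^\sharp)+\epsilon^2/c\quad\text{whenever }\|M-M^\sharp\|_{\rm all}=\epsilon. \tag{22}$$

Next,

$$\ell(M)-\bar\ell(M)=\frac1n\sum_{i,j}\tilde\Omega_{ij}\{\psi(m_{ij})-f(m^*_{ij})m_{ij}\}-\frac1n\langle E,M\rangle .$$

Approximate the function in braces within $\zeta$ on $[-C,C]^2$ by a polynomial in $(m_{ij},m^*_{ij})$. Each monomial defines a matrix whose factors are tensor products with bounded norms. By (7) and (8), $\sup_{\mathcal M}|\ell-\bar\ell|\le3\zeta+c_\zeta L^{-1/2}$. For large $L$, this is less than half the gap in (22).

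Minimize $\ell$ over the compact set of feasible pairs with $\|M-M^\sharp\|_{\rm all}\le\epsilon$. The minimizer satisfies this last inequality strictly, so it is a local minimizer of (2). Its loss is at least $\|M^\sharp-M^*\|_{\rm all}^2/4$. ∎

*Proof of Proposition 3.* For a feasible pair, let $\bar a$ be the mean of the first $J/2$ item vectors. Then

$$\|\theta_i-\bar a\|^2\le2C-2\theta_i^\top\bar a=-\frac4J\sum_{j\le J/2}\Delta_{ij}.$$

Hence $U=\Theta-\mathbf1\bar a^\top$ satisfies $\|U\|_F^2/N\le4\|\Delta\|_{\rm all}$. The matrix $\Delta-UA^\top$ has rank at most one, so

$$\|\Delta\|_*\le\|\Delta\|_F+2\|UA^\top\|_*\le c\sqrt{NJ}\,\|\Delta\|_{\rm all}^{1/2}.$$

By (6) and (8),

$$\ell(M^*)-\ell(M)\le c\,\mathcal R(M)^{1/4}L^{-1/2}. \tag{23}$$

We now construct a competitor $M'\in\mathcal M$. Let $E_i^+=(E_{ij})_{j>J/2}$. For $0<t<1$, use the respondent vectors

$$\sqrt C\,\big(\sqrt{1-t^2},\ tE_i^+/\|E_i^+\|\big),$$

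with $0/0=0$. Give the first $J/2$ items the vector $(\sqrt C,0)$. Give each remaining item $\sqrt C$ times its own coordinate vector.

On the first half of the items, $M'-M^*$ is constant and at most $Ct^2$ in absolute value. On the second half, its $i$th row is $CtE_i^+/\|E_i^+\|$. We have $\|E_i^+\|^2=\frac14\sum_{j>J/2}\omega_{ij}$. By (7), this is at least $L/16$ for at least half of the respondents when $L$ is large. Thus (6) and (8) give

$$\ell(M^*)-\ell(M')\ge\frac t{c\sqrt L}-\frac{ct^2}{\sqrt L}-ct^4 .$$

Take $t$ to be a small constant multiple of $L^{-1/6}$. The right side is then at least $L^{-2/3}/c$.

By Lemma 2 and Proposition 1, a local solution satisfies $\ell(M)\le\ell(M')+c/r$. When $r$ is at least a sufficiently large multiple of $L^{2/3}$, (23) therefore yields $\mathcal R(M)^{1/4}\ge L^{-1/6}/c$. ∎
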